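# Tight Bounds for Exact Learning of Formulas in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a lower bound technique for parallel learning from membership and equivalence queries. It is tight for every class $C$, up to one step and a factor $O(\log^3|C|)$ in the number of processors, and it holds for randomized and quantum learners. With polynomially many processors we determine the optimal number of steps for several classes: $\Theta(n/\log n)$ for read-once formulas, $(2+o(1))n$ for 2-DNF, and $\Theta(n^k/\log n)$ for $k$-DNF with $k\ge3$.

**Keywords:** parallel learning, exact learning, membership and equivalence queries, read-once formulas, quantum learning

## 1. Summary of results

Angluin et al. (1993) asked how much parallelism can speed up the learning of read-once formulas. Bshouty (1997), following Bshouty & Cleve (1992), studied this question for a general class $C$. Let $ME_C(p)$ be the number of parallel steps in which $p$ processors of unlimited computational power can learn $C$. Let $e_C(m)$ be the number of equivalence queries that a sequential learner needs when it has $m$ membership queries. The main theorem of that paper for this model (Theorem 3 there) is

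$$ME_C\big(\lfloor m/e_C(m)\rfloor\big)\ \ge\ e_C(m).\tag{1}$$

This bound concerns deterministic learners, and it can be far from the truth. For monotone read-once formulas $e_C(m)=0$ for a polynomial $m$, although polynomially many processors need $\Omega(n/\log n)$ steps.

We replace $e_C$ by the *chain number* $ch_C(p)$, defined in Section 3. Let $QME_C(p)$ be the number of steps needed by a bounded-error quantum learner that may ask both kinds of queries in superposition.

**Theorem 1.** *For every class $C$ with $|C|\ge2$ and every $p\ge1$,*

$$ME_C\big(\lceil 96\,p\log^3|C|\rceil\big)-1\ \le\ ch_C(p)\ \le\ QME_C(p)\ \le\ ME_C(p).$$

The middle inequality is the new lower bound. The left inequality says that, unlike (1), it is nearly attained for every class. In particular, (1) and every other deterministic lower bound extend to randomized and quantum learners, at the cost of one step and the stated factor in the processors. The bounds hold even if the teacher fixes the target and all its counterexamples in advance.

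We then close the gaps that Bshouty (1997) left for read-once formulas and $k$-DNF. The last column below holds for both $ME_C(p)$ and $QME_C(p)$.

| Class | Processors | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|---|
| read-once, monotone read-once, read-once DNF | $n^5\le p\le 2^n$ | $\Omega(n/\log p)$ | $O(n\log n/\log p)$ | $\Theta(n/\log p)$ |
| 2-DNF | $n^2\le p\le 2^{o(n)}$ | $\Omega(n/\log p)$ | $O(n^2/\log p)$ | $(2+o(1))n$ |
| $k$-DNF, fixed $k\ge3$ | $n\le p\le 2^{n/(k+3)}$ | $\Omega(n/\log p)$ | $O(n^k/\log p)$ | $\Theta(n^k/\log p)$ |

Balcázar et al. (1994) proved a tight parallel bound of $\Theta(n/\log n)$ for finite automata. Bshouty et al. (1993) minimize the number of equivalence queries for many classes, but do not count rounds of membership queries. For membership queries alone, Servedio & Gortler (2004) and Arunachalam et al. (2021) simulate quantum learners classically, and Arunachalam et al. (2026) show that these simulations are optimal. Those results count queries rather than steps. Montanaro (2010) gives a simulation for learners with a single step of membership queries.

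Section 2 fixes the model, and Sections 3 and 4 prove Theorem 1. Section 5 treats $k$-DNF, Section 6 treats read-once formulas, and Section 7 lists open problems.

## 2. Preliminary definitions

A class $C$ is a set of boolean functions on $\{0,1\}^n$, one of which is the target $f$. An *example* of $f$ is a pair $(a,f(a))$. A *membership query* is an assignment $a$, and its answer is $f(a)$. An *equivalence query* is any boolean function $h$. Its answer is "yes" if $h=f$, and otherwise an assignment on which $h$ and $f$ differ. Thus every answer other than "yes" supplies an example. We write $\log$ for $\log_2$.

A learner with $p$ processors asks up to $p$ queries in each step. Computation is free, as in the UPRAM model of Bshouty (1997). The quantity $ME_C(p)$ is the least worst-case number of steps after which a deterministic learner can name the target.

A *committed teacher* consists of a target $f$ and a linear order on the assignments. It always returns the first counterexample in that order. Its answers form a function $\tau$ from queries to bit strings, and $O_\tau$ denotes the unitary $|\kappa,y\rangle\mapsto|\kappa,y\oplus\tau(\kappa)\rangle$.

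A quantum learner applies $O_\tau^{\otimes p}$ once in each step. It may apply arbitrary fixed unitaries before, between and after the steps, and it finally measures its output. We let $QME_C(p)$ be the least number of steps that suffices to output $f$ with probability at least $2/3$ for every committed teacher. Deterministic and randomized learners are special cases, so $QME_C(p)\le ME_C(p)$.

We use the following known bounds.

**(F1)** $ME_C(1)\le\log|C|$ (Littlestone, 1988), and $ME_C(p)=O(\log|C|/\log p)$ for $2\le p\le|C|$ (Bshouty, 1997, Theorem 2).

**(F2)** For read-once DNF and for monotone read-once formulas, $ME_C(p)=\Omega(n/(\log n+\log p))$ (Bshouty, 1997, Results 1 and 4).

## 3. Lower bounds for parallel learning from chains

In this section we describe an adversary that discloses a random target in stages, without looking at the queries.

A *link* for $f$ is a pair $(g,S)$, where $g$ is a boolean function and $S$ is a set of examples of $f$. The intention is to answer membership queries by $g$ and to refute hypotheses by $S$. Accordingly, a membership query $a$ *breaks* the link if $g(a)\ne f(a)$. An equivalence query $h$ *breaks* it if $h$ is consistent with $S$.

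Consider a random $f\in C$ together with random links $(g_1,S_1),\dots,(g_t,S_t)$ for $f$. Write $Z_i$ for the list of the first $i$ links. The joint distribution is a *$q$-chain of length $t$* if

$$\Pr\big[\kappa(Z_{i-1})\text{ breaks }(g_i,S_i)\big]\le 1/q\tag{2}$$

for every $1\le i\le t$ and every rule $\kappa$ that chooses one query as a function of $Z_{i-1}$. By averaging, (2) then holds for randomized rules too. A prefix of a $q$-chain is again a $q$-chain.

The chain number $ch_C(p)$ is the largest $t\ge 1$ such that $C$ has a $6pt^2$-chain of length $t$. It is $0$ if there is no such $t$.

For membership queries, (2) resembles the information-hiding condition that Garg et al. (2021) use in convex optimization. Like their bound, the next one is proved by the hybrid method of Bennett et al. (1997).

**Theorem 2.** *If $C$ has a $6pt^2$-chain of length $t$, then $QME_C(p)\ge t$.*

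**Proof:** Put $q=6pt^2$, and take a learner with $s\le t-1$ steps. Draw $f$ and the links from the chain. Order the assignments by listing first those that occur in $S_1$, then the new ones in $S_2$, and so on, with the remaining assignments last. Use lexicographic order inside each group. This defines a committed teacher $\tau$.

Define an answer function $\tau_i$ as follows. It answers a membership query $a$ by $g_i(a)$. It answers an equivalence query $h$ by the first assignment in $S_1\cup\dots\cup S_i$ whose label contradicts $h$, and by "yes" if there is none. Then $\tau_i$ is determined by $Z_i$. It agrees with $\tau$ on every query that does not break link $i$.

Let $\Psi_i$ be the final state when the first $i$ steps use $\tau_1,\dots,\tau_i$ and the remaining steps use $\tau$. The runs that give $\Psi_{i-1}$ and $\Psi_i$ are in the same state just before step $i$, and this state is determined by $Z_{i-1}$. Let $w_i$ be the squared norm of its component in which at least one of the $p$ queries breaks link $i$. Measuring one query register is a randomized rule as in (2), so $\mathbb E[w_i]\le p/q$.

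The two oracles agree outside this component, and the two runs apply the same unitaries afterwards. Hence $\|\Psi_{i-1}-\Psi_i\|\le2\sqrt{w_i}$.

Let $\Pi_f$ be the projection on the output $f$. The state $\Psi_s$ is determined by $Z_s$, and the hypothesis $f$ breaks link $s+1$. Therefore (2) gives $\mathbb E\|\Pi_f\Psi_s\|^2\le1/q$. By Minkowski's inequality,

$$\big(\mathbb E\|\Pi_f\Psi_0\|^2\big)^{1/2}\ \le\ \sqrt{1/q}+2s\sqrt{p/q}\ <\ 2t\sqrt{p/q}\ =\ \sqrt{2/3}.$$

Since $\Psi_0$ is the true final state, the learner succeeds with probability less than $2/3$ for some committed teacher. □

## 4. Upper bounds for parallel learning from chains

We now show that a class without long chains is learnable in few steps. First we prove that one batch of queries can handle almost all queries from a given distribution. The proof combines the union bound of Blumer et al. (1987) with a weighted form of the strategy tree of Bshouty (1997), built here on hypotheses rather than on targets.

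**Lemma 1.** *Let $|C|\ge2$, let $q\ge2$ be an integer, and let $\nu$ be a distribution on queries. There is a batch of at most $4q\log|C|$ queries with the following property. Suppose no answer to the batch is "yes", and let $S$ be the set of examples obtained. Then for all $f,g\in C$ consistent with $S$, a query drawn from $\nu$ breaks the link $(g,S)$ for $f$ with probability at most $1/q$.*

**Proof:** We condition $\nu$ on each type of query and take the union of the two resulting batches.

*Membership queries.* Draw $N=\lceil2q\ln|C|\rceil$ assignments independently from $\nu$. Two functions that differ on a set of measure more than $1/q$ agree on all these assignments with probability at most $e^{-N/q}\le|C|^{-2}$. So some choice of $N$ assignments separates all such pairs in $C$. We ask these $N$ queries.

*Equivalence queries.* Start with one cell containing all boolean functions. As long as the value at some assignment splits some cell into two parts, each of measure more than $1/q$, make this split. The process ends with at most $q$ cells, after at most $q-1$ splits.

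Ask a membership query for every split. For every cell, ask an equivalence query with the $\nu$-weighted majority of its functions. The membership answers select one cell, which contains all functions consistent with $S$. Let $a$ be the counterexample to the majority of this cell. The consistent functions lie in the lighter of the two parts into which $a$ divides the cell. That part has measure at most $1/q$, because the cell could not be split.

The total number of queries is at most $2q\ln|C|+2q\le4q\log|C|$. □

**Theorem 3.** *Let $|C|\ge2$, let $q\ge2$ be an integer, and let $P=\lceil4q\log|C|\rceil$. If $ME_C(P)>t\ge1$, then $C$ has a $q$-chain of length $t$.*

**Proof:** Consider the following finite zero-sum game. The hider chooses $f\in C$ and $t$ links for $f$. The tester chooses an index $i\le t$ and a rule $\kappa$ that maps lists of $i-1$ links to queries. The tester wins if $\kappa(Z_{i-1})$ breaks link $i$.

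A $q$-chain is exactly a mixed strategy of the hider that loses with probability at most $1/q$ to every choice of the tester. By the minimax theorem, it suffices to fix a distribution on pairs $(i,\kappa)$ and find one choice of the hider that loses with probability at most $1/q$.

We construct the links in order, together with classes $C=V_0\supseteq V_1\supseteq\dots\supseteq V_t$ that satisfy $ME_{V_i}(P)>t-i$. Suppose $Z_{i-1}$ and $V_{i-1}$ have been constructed. Let $\nu_i$ be the distribution of $\kappa(Z_{i-1})$, given that the tester's index is $i$. If that index has probability zero, take any distribution. Consider the batch that Lemma 1 provides for $\nu_i$.

Since $ME_{V_{i-1}}(P)>t-i+1$, some list of answers to this batch leaves a class $V_i\subseteq V_{i-1}$ of possible targets with $ME_{V_i}(P)>t-i$. In particular $|V_i|\ge2$, so no answer is "yes". Let $S_i$ be the set of examples obtained, and let $g_i$ be any member of $V_i$.

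Finally, choose any $f\in V_t$. For every $i$, both $f$ and $g_i$ are consistent with $S_i$. By Lemma 1 the tester wins with probability at most $1/q$ conditionally on each index, and hence overall. □

**Proof of Theorem 1:** Let $t=ch_C(p)$. Theorem 2 and (F1) give

$$t\le QME_C(p)\le ME_C(p)\le\log|C|.$$

Put $q=6p(t+1)^2$, so that $q\le24p\log^2|C|$. There is no $q$-chain of length $t+1$. Theorem 3 therefore gives $ME_C(\lceil4q\log|C|\rceil)\le t+1$, and the left inequality follows. □

Some loss in processors is unavoidable when $ME$ is compared with $QME$. The $2^n$ parity functions can be learned with one quantum query (Bernstein & Vazirani, 1997). Against a deterministic learner, an adversary can keep an affine space of candidates that loses at most one dimension per query. Hence $ME_C(p)\ge(\log|C|)/p$ for this class.

## 5. Parallel complexity of k-DNF formulas

Negating the target and the hypotheses exchanges $k$-DNF and $k$-CNF, so we work with CNF. As in Bshouty et al. (1993) and Bshouty (1997), the hard formulas hide words that are too long to guess. We obtain larger bounds by letting many words share the same variables.

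### 5.1. The case k ≥ 3

**Result 1.** *Fix $k\ge3$, and let $C$ be the class of $k$-DNF formulas over $n$ variables. For $n\le p\le2^{n/(k+3)}$, both $ME_C(p)$ and $QME_C(p)$ are $\Theta(n^k/\log p)$.*

**Proof:** The upper bound is (F1), since $\log|C|=O(n^k)$.

For the lower bound let $m=\lfloor n/(k+2)\rfloor$, $L=\lceil\log(6pn^{2k})\rceil$ and $m'=\lfloor m/L\rfloor$. Then $L=O(\log p)$, and $L\le m$ for large $n$. We use the variables

$$y_{r,i}\ \ (r\le k-1,\ i\le m),\qquad u_j\ \ (j\le m'),\qquad z_{j,l,b}\ \ (j\le m',\ l\le L,\ b\in\{0,1\}).$$

There are at most $(k+2)m\le n$ of them.

An *address* is a tuple $A=(i_1,\dots,i_{k-1},j)$. An assignment *activates* $A$ if the $k$ variables $y_{1,i_1},\dots,y_{k-1,i_{k-1}},u_j$ are all true. The number $t$ of addresses satisfies $m^k/(2L)\le t\le n^k$. Give each address an independent uniform word $s_A\in\{0,1\}^L$, and define

$$\Phi=\bigwedge_{j,l}\big(u_j\leftrightarrow(z_{j,l,0}\vee z_{j,l,1})\big),\qquad F_A=\bigwedge_{l}\neg\big(y_{1,i_1}\wedge\dots\wedge y_{k-1,i_{k-1}}\wedge z_{j,l,1-s_A(l)}\big).$$

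The target is the $k$-CNF $f=\Phi\wedge\bigwedge_AF_A$.

Let $a$ satisfy $\Phi$. If $a$ does not activate $A$, then $F_A(a)=1$ whatever $s_A$ is. If it does, then for each $l$ some $z_{j,l,b}$ is true, and $F_A(a)=1$ forces $s_A(l)=b$. In that case $F_A(a)=1$ for at most one value of $s_A$.

List the addresses as $A_1,\dots,A_t$. Let $g_i(a)=0$ if $a$ activates an address after $A_i$, and let $g_i(a)=f(a)$ otherwise. For $\sigma\in\{0,1\}^L$, consider the assignment whose true variables are the $k$ variables activating $A_i$ and the variables $z_{j,l,\sigma(l)}$, $l\le L$, where $j$ is the last entry of $A_i$. Its label is $1$ exactly when $\sigma=s_{A_i}$. Let $S_i$ consist of these $2^L$ examples.

The list $Z_{i-1}$ depends only on the first $i-1$ words. Condition on these words. A fixed membership query breaks link $i$ only if it satisfies $f$ and activates a later address, which has probability at most $2^{-L}$. A fixed hypothesis is consistent with $S_i$ for at most one value of $s_{A_i}$.

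We thus have a $2^L$-chain of length $t$, and $2^L\ge6pt^2$. Theorem 2 gives $QME_C(p)\ge t=\Omega(n^k/\log p)$. □

### 5.2. The case k = 2

For 2-DNF, raising the number of processors from $n^2$ to $2^{o(n)}$ does not even change the leading constant.

**Result 2.** *Let $C$ be the class of 2-DNF formulas over $n\ge2$ variables. For $p\ge n^2$,*

$$2n+1\ \ge\ ME_C(p)\ \ge\ QME_C(p)\ \ge\ 2n-4\lceil\log(24pn^2)\rceil.$$

**Proof of the lower bound:** Let $L=\lceil\log(24pn^2)\rceil$ and $m=n-2L$. We may assume $m\ge1$. Write an assignment as $(u,w,y)$, with $u,w\in\{0,1\}^L$ and $y\in\{0,1\}^m$. For independent uniform words $s_1,c_1,\dots,s_m,c_m\in\{0,1\}^L$, let

$$f=\bigwedge_{j\le m}\big(y_j\to(u=s_j\text{ and }w\ge c_j)\big),$$

where $\ge$ is coordinatewise. This is a 2-CNF.

Let $g^{(j)}$ be $0$ on assignments with $y_l=1$ for some $l>j$, and equal to $f$ elsewhere. Write $e_j$ for the $j$th unit vector. For each $j$ we define two links.

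- Link $2j-1$ consists of $g^{(j-1)}$ and the examples at $(u,1^L,e_j)$ for all $u$. The label is $1$ exactly when $u=s_j$.
- Link $2j$ consists of $g^{(j)}$ and the examples at $(s_j,w,e_j)$ for all $w$. The label is $1$ exactly when $w\ge c_j$.

The first $i$ links depend only on the first $i$ words of the list $s_1,c_1,s_2,c_2,\dots$. Condition on the first $i-1$ words. A fixed hypothesis is consistent with $S_i$ for at most one value of the $i$th word. A fixed membership query can break link $i$ only if it has $y_l=1$ for some word $s_l$ not conditioned on. For the least such $l$ it must then have $u=s_l$.

Both events have probability at most $2^{-L}$. So this is a $2^L$-chain of length $2m$, and $2^L\ge6p(2m)^2$. Theorem 2 applies. □

The upper bound uses the standard fact that the solutions of a 2-CNF are closed under the coordinatewise majority of three (Schaefer, 1978). In the next lemma we identify an assignment to $z$ with its set of true coordinates.

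**Lemma 2.** *Let $g(z,y)$ be a 2-CNF in two vectors of variables, with $g(\emptyset,\mathbf 0)=g(\emptyset,\mathbf 1)=1$. For every coordinate $j$ of $z$, suppose we are given a value $c_j$ of $y$ and a set $D_j$ that is minimal subject to $j\in D_j$ and $g(D_j,c_j)=1$. Then for $z\ne\emptyset$,*

$$g(z,y)=1\iff D_j\subseteq z\ \text{ and }\ g(D_i\cup D_j,y)=1\ \text{ for all }i,j\in z.$$

**Proof:** Assume the right side and take a clause. Choose $i,j\in z$ so that they include every coordinate of $z$ that is true and occurs in the clause. The solution $(D_i\cup D_j,y)$ agrees with $(z,y)$ on the variables of the clause. So $(z,y)$ satisfies it.

Conversely, let $g(z,y)=1$ and $i,j\in z$. The majority of $(D_j,c_j)$, $(\emptyset,c_j)$ and $(z,y)$ is $(D_j\cap z,c_j)$. Here $(\emptyset,c_j)$ is a solution, being the majority of $(\emptyset,\mathbf0)$, $(\emptyset,\mathbf1)$ and $(D_j,c_j)$. Minimality now gives $D_j\subseteq z$.

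Put $D=D_i\cup D_j$. For every clause we exhibit a solution that agrees with $(D,y)$ on its variables. If the clause has no $z$-variable outside $D$, use $(z,y)$. If it has one $z$-variable outside $D$ and one in $D_i$ or $D_j$, use $(D_i,c_i)$ or $(D_j,c_j)$, respectively. In all other cases use $(\emptyset,\mathbf0)$ or $(\emptyset,\mathbf1)$. □

**Proof of the upper bound:** The learner first asks an equivalence query with the constant $0$. Unless the answer is "yes", it obtains a solution of $f$. By complementing variables we may assume that this is the all-zero assignment.

The learner maintains disjoint nonempty blocks $B_1,\dots,B_m$ of variables, starting with $m=0$. For $z\in\{0,1\}^m$, let $x(z)$ be the assignment whose set of true variables is $\bigcup_{z_i=1}B_i$. The function $g(z)=f(x(z))$ is a satisfiable 2-CNF. The invariant is that $g$ is known and that every block has an *edge*, meaning two solutions of $g$ that differ only in the variable of that block.

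The learner asks an equivalence query with the function that is true exactly on the assignments $x(z)$ with $g(z)=1$. A counterexample $b$, viewed as a set of variables, is a solution of $f$ that is not a union of blocks.

*Case I.* Some block $B_i$ satisfies $\emptyset\ne B_i\cap b\ne B_i$. Replace it by $B_i\cap b$ and $B_i\setminus b$, with variables $y=(y_1,y_2)$. Let $z$ now denote the variables of the other blocks, and let $g'(z,y)$ be the new function. It is known for $y=00$ and $y=11$.

The edge of $B_i$ gives a point $z^*$ with $g'(z^*,00)=g'(z^*,11)=1$. Taking the majority of the two corresponding solutions of $f$ with $b$ shows that $g'(z^*,10)=1$. So both new blocks have edges.

*Case II.* Otherwise $b=x(z^*)\cup B$ for some $z^*$ and some nonempty $B$ disjoint from all blocks. Add the block $B$, with variable $y$. The new function satisfies $g'(z,0)=g(z)$ and $g'(z^*,1)=1$.

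We claim that $g'(z^*,0)=1$. A clause violated by $(z^*,0)$ would contain the literal $y$. Setting $y=0$ would turn it into an empty or unit clause implied by $g$. This is impossible, because $g$ is satisfiable and every old block has an edge. So the new block has an edge.

In both cases the other blocks keep their edges, and these edges lie at values of $y$ for which $g'(\cdot,y)$ is known. Temporarily complement coordinates so that $z^*=\emptyset$. The edges show that pairs $(D_j,c_j)$ as in Lemma 2 can be found for $g'$ without queries.

One step of membership queries at the points $(D_i\cup D_j,y)$ and $(\emptyset,y)$ then determines $g'$. At most two values of $y$ are unknown, and $z$ has at most $n-1$ coordinates. So this step uses at most $2\binom n2+2\le n^2$ queries.

Every two steps add one block. When there are $n$ blocks, $f$ is known. The total is at most $2n+1$ steps. □

This learner asks at most $n+1$ equivalence queries. Hence (1) cannot give the constant $2$ for large polynomial $p$.

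## 6. Parallel complexity of read-once formulas

Here the known lower bound has the right order, and we improve the upper bound. Read-once formulas are over $\{\wedge,\vee,\neg\}$, and we count the two constants among them. There are $2^{O(n\log n)}$ read-once functions.

**Result 3.** *Let $C$ be the class of read-once formulas, of monotone read-once formulas, or of read-once DNF formulas over $n$ variables. For $n^5\le p\le2^n$, both $ME_C(p)$ and $QME_C(p)$ are $\Theta(n/\log p)$.*

As in Angluin et al. (1993) and Bshouty et al. (1994), the learner knows a projection of the target and uses counterexamples to add variables to it. Our task is to add $\Omega(\log p)$ variables per step on average. Throughout this section $k$ is an integer parameter with $1\le k\le n$.

### 6.1. Projections

Fix a nonconstant target $f$, written as a binary tree with $\wedge$ and $\vee$ gates and with literals at the leaves. The *neutral value* of a nonroot node is $1$ if its parent is an $\wedge$ gate, and $0$ if its parent is an $\vee$ gate.

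For a function $\phi$, a set $K$ of variables and an assignment $a$, let $\phi_{K,a}$ be the result of fixing the variables outside $K$ as in $a$. Let $G(K)$ be the set of $a\in\{0,1\}^n$ for which $f_{K,a}$ depends on every variable of $K$. Write $\phi_K$ for the indicator of $G(K)$, and put $\pi(K)=|G(K)|/2^n$. Note that $\phi_K$ does not depend on the variables of $K$.

Call $K$ *live* if it is nonempty and all its variables occur in $f$. A node is *open* for $K$ if its subtree contains a variable of $K$. A node is *hanging* if it is not open but its parent is.

**Lemma 3.** *Let $K$ be live.*

*(a) We have $a\in G(K)$ if and only if every hanging node takes its neutral value at $a$. Hence $\phi_K$ is read-once, and $\pi(K)=\prod_v\Pr[v\text{ is neutral}]>0$, where $v$ ranges over the hanging nodes. All $a\in G(K)$ give the same read-once function $f_{K,a}$, which we denote by $f_K$.*

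*(b) For $W$ disjoint from $K$, we have $a\in G(K\cup W)$ if and only if $(\phi_K)_{W,a}$ is satisfiable and depends on every variable of $W$.*

*(c) A learner that knows $f_K$ can determine $f_{K,r}$, for any given $r$, with at most $2n$ nonadaptive membership queries.*

**Proof:** (a) A hanging node that is not neutral makes its parent constant. The variables of $K$ below that parent then have no effect. If all hanging nodes are neutral, deleting them leaves a read-once formula on exactly $K$, and this formula does not depend on $a$. The other assertions hold because the hanging nodes compute nonconstant functions on disjoint sets of variables.

(b) Suppose $(\phi_K)_{W,a}$ is satisfiable. Then $f_{K\cup W,a}$ depends on all of $K$. If flipping a variable of $W$ changes $\phi_K$, it changes the projection of $f$ to $K$. So $f_{K\cup W,a}$ depends on that variable too.

Conversely, let $a\in G(K\cup W)$ and fix the variables outside $K\cup W$ as in $a$. A hanging node of $K$ that contains no variable of $W$ is also hanging for $K\cup W$, so it is neutral. Every other hanging node of $K$ depends on all its variables from $W$, since they affect $f$ only through it. Thus $(\phi_K)_{W,a}$ is a conjunction of satisfiable functions on disjoint sets of variables, and it depends on all of $W$.

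(c) For nonempty $K'\subseteq K$, the learner can compute $f_{K'}$. Indeed, by (a) applied to $f_K$, some projection of $f_K$ to $K'$ depends on all of $K'$, and any such projection equals $f_{K'}$. Taking $|K'|\le2$ gives the sign of each variable of $K$, and the gate at the lowest common ancestor of any two of them.

For each $x\in K$, form an assignment as follows. Outside $K$ use $r$. For every other $x'\in K$, set the literal of $x'$ to $1$ if the lowest common ancestor of $x$ and $x'$ is an $\wedge$ gate, and to $0$ otherwise. Ask this assignment with both values of $x$.

The two answers differ exactly when all siblings along the path from $x$ to the root are neutral. Each sibling is monotone in its literals, and we gave all its literals from $K$ its neutral value. So if any setting of $K$ makes that sibling neutral, ours does. Hence the answers differ if and only if $f_{K,r}$ depends on $x$.

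This identifies the set $K'$ of variables on which $f_{K,r}$ depends. If $K'\ne\emptyset$, then $f_{K,r}=f_{K'}$. Otherwise $f_{K,r}$ is the constant seen in the answers. □

We call the operation in (c) a *probe* at $r$. In particular, a probe reveals $\phi_K(r)$.

### 6.2. Stable sets

Call a live set $K$ *stable* if $\pi(K\cup U)<\pi(K)/2$ for every nonempty $U$ that is disjoint from $K$ and has $|U|\le2k$. The learner will be slow only when it reaches a stable set. The next lemma shows that this is rare.

**Lemma 4.** *A strictly increasing sequence of stable sets has at most $7n/k$ members.*

**Proof:** We partition the variables of $f$ into at most $7n/k$ groups so that every stable set is a union of groups.

First let $T$ be the set of variables below some node, with $|T|\le2k$. If a stable set $K$ meets $T$, then every hanging node of $K\cup T$ is a hanging node of $K$. So $\pi(K\cup T)\ge\pi(K)$, and stability forces $T\subseteq K$. Such a set $T$ can therefore serve as a group.

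Call a node *heavy* if it has more than $k$ leaves. If the root is not heavy, one group suffices. Otherwise, consider the heavy nodes with no heavy child. Their subtrees are disjoint, so there are at most $n/k$ of them. Each has at most $2k$ leaves and gives one group.

There are fewer than $n/k$ nodes with two heavy children. Hence the nodes with exactly one heavy child form at most $2n/k$ maximal downward paths. Call the variables below the other child of such a node its *side variables*.

Cut each path into segments from the top, ending a segment as soon as it has at least $k$ side variables. This gives at most $3n/k$ segments, each with at most $2k$ side variables. Every variable not yet in a group is a side variable of exactly one segment. It remains to split the side variables of each segment into at most two groups.

Let $v_1,\dots,v_s$ be a segment, listed downward. Let $v_{s+1}$ be the heavy child of $v_s$, and let $T$ be the set of side variables of the segment. By duality, assume that $v_s$ is an $\wedge$ gate. Let $j$ be least such that $v_j,\dots,v_s$ are all $\wedge$ gates. Let $R$ be the set of side variables of $v_1,\dots,v_{j-1}$.

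We show that every stable $K$ has $K\cap T\in\{\emptyset,R,T\}$, so that $R$ and $T\setminus R$ can serve as the groups. Suppose $\emptyset\ne K\cap T\ne T$. Then stability gives

$$\pi(K\cup T)<\pi(K)/2.\tag{3}$$

The node $v_1$ is open. So adding variables of $T$ does not change the hanging nodes outside the subtree of $v_1$. Let $\pi_0$ be the contribution of those nodes to the product in Lemma 3(a). Then $\pi(K)\le\pi_0$.

If $v_{s+1}$ were open, every hanging node of $K\cup T$ would be hanging for $K$, contrary to (3). So it is not open, and $\pi(K\cup T)=\pi_0\theta$, where $\theta=\Pr[v_{s+1}=1]$. By (3), $\theta<1/2$.

If $v_j$ were open, the first node among $v_{j+1},\dots,v_{s+1}$ that is not open would be hanging, with neutral value $1$. This value forces $v_{s+1}=1$. We would get $\pi(K)\le\pi_0\theta$, again contrary to (3).

Therefore $K\cap T\subseteq R$. In particular $j>1$, and $v_{j-1}$ is an $\vee$ gate. It follows that

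$$\pi(K\cup R)=\pi_0\Pr[v_j=0]\ \ge\ \pi_0(1-\theta)\ \ge\ \pi(K)/2.$$

Stability now forces $R\subseteq K$. □

### 6.3. Random paths

A *flip sequence* is a list of distinct coordinates. Flipping them one at a time, starting at an assignment $a$, gives a path from $a$. A random flip sequence is a uniformly random set of coordinates in uniformly random order. The endpoint of its path is uniform on $\{0,1\}^n$.

A *corner* of a function $\phi$ is a point where $\phi=1$ that has at least $k$ neighbors where $\phi=0$. By a lemma of Simon (1983), a satisfiable function of density less than $2^{-k}$ has a corner. We need to find one in a single step.

**Lemma 5.** *If $\phi(a)=1$ and $\Pr[\phi=1]<2^{-k}$, then a random path from $a$ contains a corner of $\phi$ with probability at least $2^{-k}$.*

**Proof:** Say that the path *fails* if it reaches a zero of $\phi$ before any corner. Condition on its length $m$. Suppose that after $j<m$ flips it has met neither a zero nor a corner. Then at most $k-1$ of the $n-j$ available flips lead to a zero. So for $m\le n-k+1$ the probability of not failing is at least

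$$\prod_{j=0}^{m-1}\Big(1-\frac{k-1}{n-j}\Big)=\binom{n-k+1}{m}\Big/\binom nm.$$

The length equals $m$ with probability $\binom nm2^{-n}$. Summing over $m$, the probability of not failing is at least $2^{1-k}$.

A path that does not fail either contains a corner or ends at a point where $\phi=1$. The latter event has probability less than $2^{-k}$. □

Put $\eta=2^{-10k-3}$. There is a list of $N=O(2^{10k}n\log n)$ flip sequences such that the following hold for every assignment $a$ and all read-once functions $\phi$ and $\psi$.

**(P1)** If $\phi(a)=1$ and $\Pr[\phi=1]<2^{-k}$, then one of the $N$ paths from $a$ contains a corner of $\phi$.

**(P2)** If $\Pr[\phi\ne\psi]>\eta$, then $\phi$ and $\psi$ differ at the endpoint of one of the $N$ paths from $a$.

Indeed, there are $2^{O(n\log n)}$ requirements, and one random sequence meets any given requirement with probability at least $\eta$. A union bound shows that the list exists. The learner fixes such a list in advance.

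### 6.4. The algorithm

The learner maintains a live set $K$, an assignment $a\in G(K)$ and the function $f_K$.

In its first step it asks equivalence queries with the two constants. Unless the target is constant, it obtains a positive and a negative example. In its second step it asks membership queries along a shortest path between them. This finds a variable $x$ and a point $a$ at which flipping $x$ changes $f$. It sets $K=\{x\}$ and repeats the following phase of four parallel steps.

**Phase$(K,a,f_K)$.**

1. Probe all points on the $N$ paths from $a$, and all their neighbors.
   - If some path contains a corner $b$ of $\phi_K$, let $W$ consist of $k$ variables whose flips at $b$ give $\phi_K=0$. Set $Y=\{b\}$.
   - Otherwise let $Y$ be the set of endpoints, and choose a read-once $\psi$ that agrees with $\phi_K$ on $Y$. Let $\hat\pi(W)$ be the fraction of assignments $r$ for which $\psi_{W,r}$ is satisfiable and depends on all of $W$. Among the sets $W$ disjoint from $K$ with $0\le|W|\le3k$, choose one that maximizes $4^{|W|}\hat\pi(W)$.
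2. For each $r\in Y$, probe the $2^{|W|}$ points that agree with $r$ outside $W$. This determines $f_{K\cup W,r}$. Choose $r\in Y\cap G(K\cup W)$, and replace $(K,a,f_K)$ by $(K\cup W,r,f_{K\cup W})$.
3. Ask an equivalence query with $f_K$. Halt if the answer is "yes". Otherwise let $c$ be the counterexample.
4. Probe all points of a shortest path from $a$ to $c$. Find consecutive points $a'\in G(K)$ and $a''\notin G(K)$, and let $x$ be the variable in which they differ. Replace $(K,a,f_K)$ by $(K\cup\{x\},a',f_{K\cup\{x\}})$.

Step 4 is well defined, since $f(c)\ne f_K(c)$ implies $c\notin G(K)$. By Lemma 3(b) we have $a'\in G(K\cup\{x\})$, and the probes at $a'$ and $a''$ give $f_{K\cup\{x\}}$. The next claim justifies step 2.

**Claim 1.** *After step 1, the set $Y$ meets $G(K\cup W)$. Moreover, either $|W|\ge k$ or $K\cup W$ is stable.*

**Proof:** If a corner $b$ was found, then $|W|=k$, and $b\in G(K\cup W)$ by Lemma 3(b).

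Suppose no corner was found. Then $\pi(K)\ge2^{-k}$ by (P1), and $\Pr[\psi\ne\phi_K]\le\eta$ by (P2). For each candidate set $W'$ in step 1, Lemma 3(b) and a union bound over the settings of $W'$ give

$$|\hat\pi(W')-\pi(K\cup W')|\le2^{|W'|}\eta.$$

Define $\sigma(W')=4^{|W'|}\pi(K\cup W')$, and let $M$ be its maximum over the candidates. Then $M\ge\sigma(\emptyset)\ge2^{-k}$. The quantity that the learner maximizes differs from $\sigma$ by at most $8^{3k}\eta=2^{-k-3}\le M/8$. Hence the chosen set satisfies $\sigma(W)\ge3M/4$.

It follows that $\pi(K\cup W)\ge\frac34\,2^{-7k}>\eta$. In particular $K\cup W$ is live. Applying (P2) to $\phi_{K\cup W}$ and the constant $0$ shows that $Y$ meets $G(K\cup W)$.

Finally, suppose that $|W|<k$ and that a set $U$ witnesses that $K\cup W$ is not stable. Then $W\cup U$ is a candidate, and

$$\sigma(W\cup U)\ \ge\ 4\cdot\tfrac12\,\sigma(W)\ \ge\ \tfrac32M.$$

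This contradicts the definition of $M$. □

**Proof of Result 3:** At most $n/k$ phases have $|W|\ge k$. In every other phase the set $K$ is stable after step 2. These stable sets strictly increase, because step 4 adds a variable. By Lemma 4 there are at most $7n/k$ such phases. The learner therefore halts within $32n/k+2$ steps.

Step 1 asks at most $2n(n+1)^2N$ queries, and step 2 asks at most $2n\,2^{3k}N$. So $O(2^{13k}n^4\log n)$ processors suffice.

Take $k=\lfloor(\log p)/100\rfloor$. For $n^5\le p\le2^n$ and large $n$ we have $1\le k\le n$, and the number of processors used is $O(p^{0.93}\log p)$, which is at most $p$. This proves $ME_C(p)=O(n/\log p)$ for read-once formulas, and so for the two subclasses.

For the lower bound, recall that $\log|C|=O(n\log n)$. Theorem 1 and (F2) give $QME_C(p)+1=\Omega(n/\log p)$ for the two subclasses, and hence for all read-once formulas. Since $QME_C(p)\ge1$, the result follows. □

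## 7. Conclusion and open problems

Chains characterize the number of parallel steps needed for exact learning, up to one step and a factor $O(\log^3|C|)$ in the processors. So when $\log|C|$ is polynomial in $n$ and polynomially many processors are available, randomness and quantum queries save at most one step. Parity functions show that a factor of order $\log|C|$ is necessary in this comparison. We do not know the best possible factor.

For read-once formulas, the question of Angluin et al. (1993) now has a tight answer in terms of query steps. Our learner uses the free computation of the model, for instance to choose $\psi$ and $W$. It would be interesting to achieve $O(n/\log n)$ steps with polynomial total work.

We also leave open the complexity with fewer processors than the table in Section 1 requires. In particular, can read-once formulas be learned in $O(n/\log n)$ steps with $n^{\varepsilon}$ processors, for every fixed $\varepsilon>0$?
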